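\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\gD}{g_i^{\rm D}}
\newcommand{\gL}{g_i^{\rm L}}
\newcommand{\Baux}{B_{\rm aux}}
\newcommand{\Caux}{C_{\rm aux}}
\newcommand{\Saux}{\Sigma_{\rm aux}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Acal}{\mathcal{A}}

\begin{document}
\title{Short Proofs of Performance Bounds\\ for Multi-Task Neural Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the error with which the linearizations of one
neural controller approximate several stable linear systems. Casti,
Baggio, Zampieri, and Pasqualetti give an $\mathcal H_2$ upper bound
on this error and, for scalar systems with positive impulse responses
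and a scalar controller, an $L^1$ lower bound involving the Lambert
function. We treat both with short, self-contained arguments. The
upper bound needs a correction: the state matrix of its auxiliary
system must be transposed, and we show by example that the printed
statement is false. We prove the corrected bound, with the same
constants and no added hypothesis, by two differentiations and the
Cauchy--Schwarz inequality. We prove the lower bound as stated, and in
a stronger form that uses all the systems rather than two, by
evaluating one Lipschitz functional.
\end{abstract}

\section{Introduction}
A recurrent network can change its local behavior while its weights
stay fixed, because a change of bias moves the equilibrium and hence
the linearization. Casti, Baggio, Zampieri, and Pasqualetti
\cite{CBZP} use this mechanism to imitate $M$ linear controllers with
one network, and ask how accurate the imitation can be.

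Their general answer is an upper bound in the $\mathcal H_2$ norm
\cite[Thm.~IV.1]{CBZP}, whose proof imports its main estimate from the
model reduction literature. They complement it with an $L^1$ lower
bound for scalar systems \cite[Thm.~IV.3]{CBZP}, whose proof optimizes
the poles of the controller through changes of variables, a
transcendental equation, and a case analysis. In this paper we replace
both arguments with direct ones. The remaining bound
\cite[Thm.~IV.2]{CBZP} comes from evaluating impulse responses at time
zero and needs no simplification.

\smallskip\noindent
\textbf{Related work.} The controller in our upper bound is that of
\cite{CBZP}: stack the systems, truncate a balanced realization
\cite{Moore}, and average the outputs. The trace formula for the
$\mathcal H_2$ truncation error, and the idea of estimating it through
an auxiliary system, are due to Antoulas and Sorensen
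\cite{AS,Antoulas}; see \cite{Chahlaoui,RK} for discrete-time and
time-limited versions. The usual derivation expands the error into
three Gramian traces and eliminates the blocks of Lyapunov and
Sylvester equations. It works with a stable truncation, which the
theorem of Pernebo and Silverman \cite{PS} provides when the retained
and discarded Hankel singular values are separated. We need neither
this elimination nor that theorem.

Three of our ingredients are classical, and we prove what we use of
each. Balanced realizations are dissipative (see, e.g., \cite{OMS}).
Inequality \eqref{eq:vn} below is a case of von Neumann's inequality,
and the test signal that proves it is the standard embedding of a
contraction semigroup in a shift \cite{SNF}. Finally, testing against
a sign function is the usual duality argument of $L^1$ approximation.

\smallskip\noindent
\textbf{Paper contribution.} First, we prove the upper bound, with one
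matrix transposed, directly from the two Lyapunov equations. The proof
includes the truncation estimate that \cite{CBZP} cites. Second, we
show that without the transposition the bound can fail for every
choice of controller, so that the printed statement admits no proof.
Third, we prove the scalar lower bound without optimizing over the
poles, and strengthen it to involve all $M$ systems.

\smallskip\noindent
\textbf{Paper organization.} Section~\ref{sec:setup} fixes the
notation. Section~\ref{sec:bounds} proves the two bounds and gives the
counterexample. Section~\ref{sec:end} lists some open questions.

\section{Problem setup and preliminary notions}\label{sec:setup}
The neural controller of \cite{CBZP} is
\[
 \dot x=-x+\Phi(Wx+d)+B_{\rm c}u,\qquad y=C_{\rm c}x,
\]
with $x\in\real^N$, $u\in\real^m$, and $y\in\real^p$, where $\Phi$
applies $\phi(s)=\ln(1+e^s)$ to each entry. For any $v\in\real^N$, the
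bias $d=v-W\Phi(v)$ makes $\Phi(v)$ an equilibrium, with linearization
$(-I+DW,B_{\rm c},C_{\rm c})$ and $D=\diag(\phi'(v_k))$. Thus, as noted
in \cite{CBZP}, $D$ can be any diagonal matrix with diagonal entries
in $(0,1)$.

Let $g_1^{\rm D},\dots,g_M^{\rm D}$ be the $p\times m$ impulse
responses of $M$ stable, strictly proper, finite-dimensional linear
systems. A \emph{controller} is a choice of
$W,B_{\rm c},C_{\rm c},D_1,\dots,D_M$. Its impulse responses are
$\gL(t)=C_{\rm c}e^{(-I+D_iW)t}B_{\rm c}$, and its costs are
\[
 \Jcal=\sum_{i=1}^M\norm{\gD-\gL}_2^2,\qquad
 \Jcal_1=\sum_{i=1}^M\norm{\gD-\gL}_1 .
\]
Here $\norm{g}_2^2=\int_0^\infty\norm{g(t)}_F^2\,dt$ and, for scalar
$g$, $\norm{g}_1=\int_0^\infty|g(t)|\,dt$. The $\mathcal H_\infty$ norm
of a stable system $\Sigma$ with impulse response $h$ is its $L^2$
gain. Hence $\norm{h*u}_2\le\norm{\Sigma}_\infty\norm{u}_2$ holds,
column by column, also for matrix-valued $u$.

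\section{Bounds on the approximation error}\label{sec:bounds}

\subsection{Upper bound}
Stack $g_1^{\rm D},\dots,g_M^{\rm D}$ into one $Mp\times m$ impulse
response, and let $(A,B,C)$ be a minimal balanced realization of it,
of order $R$. That is, $A$ is Hurwitz and
\begin{align}
 AS+SA^\top+BB^\top&=0,\label{eq:P}\\
 A^\top S+SA+C^\top C&=0,\label{eq:Q}
\end{align}
with $S=\diag(\sigma_1,\dots,\sigma_R)$ and
$\sigma_1\ge\dots\ge\sigma_R>0$. Partition after the first
$\min\{N,R\}$ states:
\[
 A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad
 B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad
 C=\begin{bmatrix}C_1&C_2\end{bmatrix},
\]
and $S=\diag(S_1,S_2)$. Let $\bar C$ be the average of the $M$ blocks
of $p$ rows of $C_1$, and obtain $\Delta C$ from $C_1$ by subtracting
$\bar C$ from each block. For $R>N$, let
\begin{gather}
 \Saux=(A^\top,\Baux,\Caux),\label{eq:aux}\\
 \Baux=\begin{bmatrix}0\\S_2A_{21}\end{bmatrix},\qquad
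 \Caux=\begin{bmatrix}0&A_{12}S_2\end{bmatrix}.\notag
\end{gather}

\begin{theorem}[\textbf{Upper bound on $\Jcal$}]\label{thm:upper}
There is a controller with $D_1=\dots=D_M$ and $-I+D_1W$ Hurwitz such
that
\begin{equation}\label{eq:upper}
 \Jcal\le\big(\Jcal^{\rm B}+\sqrt{\sigma_1}\,\norm{\Delta C}_F\big)^2,
\end{equation}
where $\Jcal^{\rm B}=0$ if $R\le N$, and otherwise
\[
 \Jcal^{\rm B}=\sqrt{\tr(B_2^\top S_2B_2)+2N\norm{\Saux}_\infty}.
\]
\end{theorem}

We make two comments before the proof. First, this is
\cite[Thm.~IV.1]{CBZP}, except that \eqref{eq:aux} is printed there
with $A$ in place of $A^\top$. The change transposes the factor
$[e^{At}]_{22}$ in the impulse response of $\Saux$, so the two bounds
coincide when $R\le N+1$ or $A$ is symmetric. In general the printed
one is false (Theorem~\ref{thm:counter}). Second, we allow
$\sigma_N=\sigma_{N+1}$, so $A_{11}$ need not be Hurwitz.

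\begin{proof}
Let $E=[\,I\;\;0\,]^\top$ embed the retained states, and set
\[
 x(t)=e^{At}B,\qquad z(t)=e^{A_{11}t}B_1,\qquad \xi=x-Ez .
\]

\emph{The controller.} The leading block of \eqref{eq:P} gives
$zz^\top=-\frac{d}{dt}(e^{A_{11}t}S_1e^{A_{11}^\top t})$, so
$\int_0^\infty zz^\top dt\preceq S_1\preceq\sigma_1I$. Thus $\bar Cz$
is square integrable, and its minimal realization is stable and has
order at most $N$. Pad it with decoupled stable states to a realization
$(A_{\rm c},B_{\rm c},C_{\rm c})$ of order $N$, and take $D_i=I/2$ and
$W=2(I+A_{\rm c})$. Then $\gL=\bar Cz$ for all $i$, and
\[
 \sqrt{\Jcal}=\norm{C\xi+\Delta C\,z}_2
 \le\norm{C\xi}_2+\sqrt{\sigma_1}\,\norm{\Delta C}_F .
\]
If $R\le N$, then $\xi=0$ and we are done. Let $R>N$; we must show that
$\norm{C\xi}_2\le\Jcal^{\rm B}$.

If $v$ is an eigenvector of $A+A^\top$ with eigenvalue $\lambda$, the
sum of \eqref{eq:P} and \eqref{eq:Q} gives $2\lambda\,v^\top Sv\le0$.
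So $A+A^\top\preceq0$, and hence $A_{11}+A_{11}^\top\preceq0$. In
particular $e^{A_{11}t}$ is bounded, while $e^{At}$ decays
exponentially.

\emph{Two differentiations.} We have $\dot\xi=A\xi+S^{-1}\Baux z$ and
$\Baux^\top E=\Baux^\top SE=0$. Equation \eqref{eq:Q} and the first
block column of \eqref{eq:P}, which reads
$ASE+SEA_{11}^\top=-BB_1^\top-\Caux^\top$, give respectively
\begin{align*}
 \tfrac{d}{dt}\tr(\xi^\top S\xi)
   &=-\norm{C\xi}_F^2+2\tr(\Baux^\top xz^\top),\\
 \tfrac{d}{dt}\big(\Baux^\top e^{At}SEe^{A_{11}^\top t}\big)
   &=-\Baux^\top xz^\top-h^\top e^{A_{11}^\top t},
\end{align*}
where $h(t)=\Caux e^{A^\top t}\Baux$ is the impulse response of
$\Saux$. The first differentiated quantity is nonnegative and starts at
$\tr(B_2^\top S_2B_2)$. The second vanishes at $t=0$ and as
$t\to\infty$. Add twice the trace of the second line to the first and
integrate:
\begin{equation}\label{eq:energy}
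 \norm{C\xi}_2^2\le\tr(B_2^\top S_2B_2)
   -2\int_0^\infty\!\tr\big(h(t)e^{A_{11}t}\big)\,dt .
\end{equation}

\emph{A test signal.} For $\varepsilon>0$, let $X=A_{11}-\varepsilon I$
and $u(t)=e^{X^\top t}(-X-X^\top)^{1/2}$. Then
$uu^\top=-\frac{d}{dt}(e^{X^\top t}e^{Xt})$ integrates to $I$. Therefore
$\norm{u}_2^2=N$ and $\int_0^\infty u(s)u(s+t)^\top ds=e^{Xt}$ for
$t\ge0$. By the Cauchy--Schwarz inequality in $L^2$,
\begin{equation}\label{eq:vn}
 \Big|\int_0^\infty\!\tr\big(h(t)e^{Xt}\big)dt\Big|
 =|\langle u,h*u\rangle|\le N\norm{\Saux}_\infty .
\end{equation}
Let $\varepsilon\to0$ by dominated convergence. With \eqref{eq:energy},
this gives $\norm{C\xi}_2\le\Jcal^{\rm B}$.
\end{proof}

We close this subsection with the example that forces the correction.
It plays no role in the proofs of the bounds.

\begin{theorem}[\textbf{Failure without the transpose}]\label{thm:counter}
If $A^\top$ is replaced by $A$ in \eqref{eq:aux}, then there is an
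instance with $M=N=1$ and $R=m=p=3$ in which the infimum of $\Jcal$
over all controllers exceeds the right-hand side of \eqref{eq:upper}.
\end{theorem}

\begin{proof}
Let $S=\diag(4,1,1)$ and
\[
 A=-\begin{bmatrix}1&0&\frac12\\ \frac12&1&1\\0&0&1\end{bmatrix},\qquad
 P=\begin{bmatrix}8&2&\frac12\\2&2&1\\ \frac12&1&2\end{bmatrix}.
\]
All eigenvalues of $A$ equal $-1$, and $P=-AS-SA^\top\succ0$. The
permutation matrix $J$ that exchanges the last two coordinates
satisfies $JAJ=A^\top$ and $JSJ=S$. Hence $B=P^{1/2}$ and $C=BJ$ satisfy
\eqref{eq:P} and \eqref{eq:Q}, and $(A,B,C)$ is minimal and balanced.
Take it as the desired system, so that $\Delta C=0$. Since
$\Baux=-e_2/2$, $\Caux=-e_3^\top/2$, and $Ae_2=-e_2$, the system
$(A,\Baux,\Caux)$ has zero impulse response. The claimed bound is
therefore $\tr(B_2^\top S_2B_2)=4$.

A controller of finite cost has impulse response $Ke^{-\beta t}$, with
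$\beta>0$ and $K$ of rank at most one. Let
$G(\beta)=C(\beta I-A)^{-1}B$, and write $\norm{\cdot}$ for the spectral
norm. Since $\norm{g_1^{\rm D}}_2^2=\tr(SP)=36$ and
$\tr(K^\top G)\le\norm{K}_F\norm{G}$,
\begin{align*}
 \Jcal&=36-2\tr\big(K^\top G(\beta)\big)+\norm{K}_F^2/(2\beta)\\
      &\ge36-2\beta\norm{G(\beta)}^2 .
\end{align*}
We must show that $\sup_\beta\sqrt\beta\,\norm{G(\beta)}<4$. This
function of $\beta$ is continuous and vanishes at $0$ and $\infty$, so
it suffices to show that it never equals $4$.

Suppose it does. The symmetric matrix
$G(\beta)=B[(\beta I-A)J]^{-1}B$ then has an eigenvalue
$\lambda=4/\theta$ with $\theta=\pm\sqrt\beta$. With
$\mu=4(\theta+1/\theta)$, this means that
\[
 Z=\lambda(\beta I-A)J-P=
 \begin{bmatrix}\mu-8&\frac\lambda2-2&-\frac12\\
 \frac\lambda2-2&\lambda-2&\mu-1\\-\frac12&\mu-1&-2\end{bmatrix}
\]
is singular. However, with $\eta=\theta-1$, expansion gives
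\[
 -2\theta\det Z=8\eta^2(\mu^2-8\theta-3)+1-29\eta-16\eta^2 .
\]
As $|\mu|\ge8$ and $8\theta\le2|\mu|$, we have
$\mu^2-8\theta-3\ge45$. The right-hand side is thus at least
$344\eta^2-29\eta+1>0$, a contradiction.
\end{proof}

\subsection{Lower bound}
We now take $N=m=p=1$ and
\begin{equation}\label{eq:scalar}
 \gD(t)=r_ie^{a_it},\quad a_i<0,\quad 0<r_1\le\dots\le r_M .
\end{equation}
Let $\kappa=-W_{-1}(-1/(2e))\approx2.678$, where $W_{-1}$ is the lower
real branch of the Lambert function. We use only the identity
$\ln(2\kappa)=\kappa-1>0$. For $r>0$, define
\[
 f_i(r)=\frac1{|a_i|}\begin{cases}
  r_i-r-\dfrac r\kappa\ln\dfrac{r_i}r,& r\le2\kappa r_i,\\[4pt]
  -r_i,& r\ge2\kappa r_i,
 \end{cases}
\]
and, as in \cite{CBZP}, let
\[
 \Acal(j,l)=\frac{r_j}{a_j}
 -\frac{r_l}{a_j}\Big(1-\frac{\ln(r_l/r_j)}{\kappa}\Big).
\]

\begin{theorem}[\textbf{Lower bound on $\Jcal_1$}]\label{thm:lower}
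For the systems \eqref{eq:scalar}, every controller with $N=1$
satisfies
\begin{equation}\label{eq:all}
 \Jcal_1\ge\min_{1\le k\le M}\sum_{i=1}^M|f_i(r_k)|
\end{equation}
and, for all $1\le j<l\le M$,
\begin{equation}\label{eq:pair}
 \Jcal_1\ge\min\{\Acal(j,l),\,-\Acal(l,j),\,-r_j/a_j\}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:pair} is \cite[Thm.~IV.3]{CBZP}. The source of the
error is that all responses of the controller start from the same value
$r$. We use a functional that vanishes on every decaying exponential
starting from $r$, which removes the poles of the controller from the
problem.

\begin{proof}
Write $\gL(t)=re^{-\beta_it}$, where $r=C_{\rm c}B_{\rm c}$, and put
$F=\sum_i|f_i|$. If $r\le0$, then
$\Jcal_1\ge\sum_i r_i/|a_i|=F(0^+)$. If $r>0$, we may assume that all
$\beta_i>0$, since otherwise $\Jcal_1=\infty$. For $g\in L^1(0,\infty)$,
let
\begin{equation}\label{eq:Lambda}
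 \Lambda(g)=\sup_{T\ge0}\Big(\int_0^Tg-\int_T^\infty g
 -\frac{rT}\kappa\Big).
\end{equation}
Each term in the supremum is $1$-Lipschitz in $g$, so
$|\Lambda(g)-\Lambda(\tilde g)|\le\norm{g-\tilde g}_1$. For
$g=\rho e^{-\alpha t}$ with $\rho,\alpha>0$, the term is
$\rho(1-2e^{-\alpha T})/\alpha-rT/\kappa$. It is concave in $T$ and
largest at $\alpha T=[\ln(2\kappa\rho/r)]_+$, where $[s]_+=\max\{s,0\}$.
Substituting gives $\Lambda(\gD)=f_i(r)$ and $\Lambda(\gL)=0$. Hence
$\norm{\gD-\gL}_1\ge|f_i(r)|$, and $\Jcal_1\ge F(r)$.

It remains to see that $F$ is smallest at some $r_k$. We have
\[
 f_i(r_i)=0,\qquad
 f_i'(r)=-\frac{[\ln(2\kappa r_i/r)]_+}{\kappa|a_i|}\le0 .
\]
So $F$ is nonincreasing on $(0,r_1]$ and nondecreasing on
$[r_M,\infty)$. For $r_k<r<r_{k+1}$, put $w=\ln(2\kappa r_{k+1}/r)>0$
and $\delta_i=|\ln(r_i/r_{k+1})|$. Then
\[
 \frac{\kappa F'(r)}{w}=\sum_{i\le k}\frac{[1-\delta_i/w]_+}{|a_i|}
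 -\sum_{i>k}\frac{1+\delta_i/w}{|a_i|},
\]
which is nonincreasing in $r$. Thus $F'$ cannot pass from negative to
positive, and the minimum of $F$ on $[r_k,r_{k+1}]$ is at an endpoint.
This proves \eqref{eq:all}.

For \eqref{eq:pair}, apply \eqref{eq:all} to the systems $j$ and $l$
alone. The two candidates are $f_l(r_j)$, which equals $-\Acal(l,j)$,
and $-f_j(r_l)$, which equals $\Acal(j,l)$ or $-r_j/a_j$.
\end{proof}

\begin{remark}[\textbf{Sharpness}]\normalfont
The functional loses nothing: for every $r>0$,
$\inf_{\beta>0}\norm{\gD-re^{-\beta t}}_1=|f_i(r)|$. Indeed, if
$r\ge2\kappa r_i$, let $\beta\to\infty$. Otherwise take
$T=\ln(2\kappa r_i/r)/|a_i|$ and $\beta=\ln(2\kappa)/T$. Both
exponentials then attain the supremum \eqref{eq:Lambda} at $T$, and both
equal $r/(2\kappa)$ there. Their difference is zero or changes sign
exactly at $T$, so the Lipschitz inequality is an equality.
Consequently, \eqref{eq:all} gives the exact infimum of $\Jcal_1$ if the
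$D_i$ may be arbitrary real numbers. When $D_i\in(0,1)$, the rates
$\beta_i=1-D_iW$ all lie on one side of $1$, and we claim only the
inequality.
\end{remark}

\section{Conclusion and future work}\label{sec:end}
Once its auxiliary system is corrected, the upper bound of \cite{CBZP}
follows from an energy balance and one test signal. The scalar lower
bound follows from one Lipschitz functional. Two questions are left
open. The controller of Theorem~\ref{thm:upper} uses the same bias for
all tasks, so the bound does not measure what is gained by varying it.
It would also be useful to find an analogue of \eqref{eq:Lambda} for
controllers with more than one state.

\end{document}
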